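# A short proof of consistency for the Gaussian weighted stochastic block model

Claude

*Autonomous unpublished manuscript*

**Public summary**

■ Prove consistency of the maximum likelihood and variational estimators by one elementary argument.

■ Replace uniform convergence of the likelihood with a one-sided inequality and the pigeonhole principle.

■ Obtain an explicit error bound, together with exact recovery of the communities at the true parameter.

**Abstract:** Liu, Zhang and Li state that the maximum likelihood and variational estimators of the Gaussian weighted stochastic block model are consistent. We give a short, self-contained proof under their assumptions, which leave the means unrestricted and let the variance range grow with the network. The node pairs are divided into blocks on which the true and fitted distributions are both constant. No block can improve much on the true likelihood, so every large block must be fitted accurately. The only probabilistic input is a Chernoff bound with a union bound. The proof also gives an error of order $1/n$, up to logarithmic factors, with exponentially small failure probability. The same pigeonhole step yields their community recovery theorem, with a necessary correction when the true parameter has label symmetries.

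**Keywords:** weighted network; stochastic block model; variational estimation; asymptotic consistency

**2020 Mathematics Subject Classification:** 05C80; 62F12

## 1 Introduction

The stochastic block model [1] describes a network through hidden groups of nodes. Its likelihood is a sum over all group assignments, so in practice one maximizes a variational lower bound [2, 3]. For Gaussian edge weights with unknown means and variances, Liu et al. [4] state the consistency of the maximum likelihood estimator (their Theorem 1) and of the variational estimator (their Theorem 2). We regard this pair as their main theorem. Their Theorem 3 concerns recovery of the communities at the true parameter, and we treat it as well.

Earlier proofs of such results fall into three groups. The first shows that the criterion converges uniformly to a population criterion with a well-separated maximum. This is the method of Celisse et al. [5] for binary networks, of Zhao et al. [6] for bipartite networks, and of Ref. [4]. The second compares the observed and complete likelihoods [7–9]. It also gives asymptotic normality, but its weighted versions assume a one-parameter exponential family and a compact parameter set. The third studies the posterior of the labels, through concentration inequalities [5, 10] or Hellinger affinities [11]. Guarantees for particular iterative algorithms [12, 13] address a different question.

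However, uniform convergence is poorly suited to the present model. The centred log-likelihood is an affine function of each fitted mean, so its supremum over unrestricted means is almost surely infinite. In addition, Gaussian log-densities do not satisfy the deterministic bound (A2) used in Ref. [4]. Proposition 1 of that paper is therefore not available as stated.

In this paper, we use only a lower bound on the likelihood lost by a candidate parameter. We prove it block by block (Lemma 2) and then keep the blocks selected by the most frequent fitted label in each true community. Compared with Refs. [4, 5], this removes symmetrization, Talagrand's inequality, the population criterion and its optimization over confusion matrices, and the general theorem on M-estimators. No compactness or covering argument takes their place, and no result from the block model literature is assumed.

Several ingredients are known. The comparison (3) below, and the use of a point mass in Theorem 2(b), appear in Refs. [4, 5]. Comparing an optimizer with the truth and controlling block sums by a union bound are standard steps [14, 15]. So are pigeonhole arguments on confusion matrices and the separate treatment of small blocks (see, e.g., Ref. [16]). Lemma 4 is a version of Proposition B.4 of Ref. [5] and Lemma 2 of Ref. [10], and we combine it with the affinity method of Ref. [11]. Our contribution is the one-sided Gaussian estimate and the direct route from it to parameter consistency.

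Sections 2 and 3 define the model and the estimators. Section 4 states the results, Section 5 explains their scope through two examples, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Weighted stochastic block model

Fix $K\ge2$. For $\theta=(\mu,\sigma^2)$, let $f_\theta$ be the density of $\mathcal N(\mu,\sigma^2)$. A parameter $\Theta=(\alpha,\Delta)$ consists of a probability vector $\alpha$ on $[K]$ and a $K\times K$ array with entries $\Delta_{kl}=(\mu_{kl},\sigma_{kl}^2)$. The network is undirected, so $\Delta$ is symmetric.

Given labels $g\in[K]^n$, the weights $A=(a_{ij})_{i<j}$ are independent with densities $f_{\Delta_{g_ig_j}}$. Put

$$
\ell(g,\Delta)=\sum_{i<j}\log f_{\Delta_{g_ig_j}}(a_{ij}),\qquad
\alpha(g)=\prod_{i=1}^n\alpha_{g_i},\qquad
P_\Theta(A)=\sum_g\alpha(g)\,e^{\ell(g,\Delta)}.
$$

Write $D(\theta,\theta')=\int f_\theta\log(f_\theta/f_{\theta'})$ for the Kullback–Leibler divergence and $h(\theta,\theta')=\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2$ for the Hellinger distance. Expanding the square, and using $-\log x\ge2(1-\sqrt x)$, gives

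$$
\int\sqrt{f_\theta f_{\theta'}}=1-\tfrac12h^2(\theta,\theta'),\qquad h^2(\theta,\theta')\le D(\theta,\theta'). \tag{1}
$$

## 3 Variational estimation

For an $n\times K$ matrix $\beta$ whose rows are probability vectors, let $R_\beta(g)=\prod_i\beta_{ig_i}$. The variational objective is

$$
\mathcal L(\beta,\Theta)=\sum_gR_\beta(g)\log\frac{\alpha(g)e^{\ell(g,\Delta)}}{R_\beta(g)}
=\log P_\Theta(A)-\mathrm{KL}\big(R_\beta,P_\Theta(\cdot\mid A)\big). \tag{2}
$$

The maximum likelihood estimator maximizes $F(\Theta)=\log P_\Theta(A)$, and the variational estimator maximizes $F(\Theta)=\max_\beta\mathcal L(\beta,\Theta)$. For either choice of $F$ and every labeling $g'$,

$$
\ell(g',\Delta)+\log\alpha(g')\le F(\Theta)\le\max_g\ell(g,\Delta). \tag{3}
$$

Indeed, the left side is $\mathcal L$ at the point mass on $g'$, Eq. (2) gives $\mathcal L\le\log P_\Theta(A)$, and $P_\Theta(A)$ is an average of the numbers $e^{\ell(g,\Delta)}$. We use no other property of $F$.

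## 4 Theoretical results

Let $\Theta^*=(\alpha^*,\Delta^*)$ and $g^*$ be the true parameter and labels. Probabilities $\mathbb P$ and expectations $\mathbb E$ are conditional on $g^*$. Community $k$ has $N_k$ nodes, and $\alpha_k^*=\lim N_k/n$. The estimation error of Ref. [4] is

$$
d(\Delta,\Delta^*)=\min_\pi\sum_{k,l}D\big(\Delta^*_{kl},\Delta_{\pi(k)\pi(l)}\big),
$$

where $\pi$ runs over the permutations of $[K]$.

Fix $\gamma>0$ and set $\rho_n=(\log n)^{-\gamma/4}$. The following hypotheses of Ref. [4] are in force throughout.

**Assumption 1.** Every member of the parameter space, which contains $\Theta^*$, satisfies $\alpha_k\ge\rho_n$ and $T_n^{-1}\le\sigma_{kl}^2\le T_n$ for all $k,l$.

**Assumption 2.** The rows of $\Delta^*$ are distinct: $\sum_l|\Delta^*_{kl}-\Delta^*_{k'l}|_2>0$ for $k\ne k'$.

We also assume the growth conditions in their Theorem 1:

$$
\frac{n^{1/2}}{(\log n)^{(1+\gamma)/2}}\max_k\Big|\frac{N_k}{n}-\alpha_k^*\Big|\to0,\qquad
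\frac{T_n^2(\log n)^{1+\gamma}}{n}\to0. \tag{4}
$$

The first condition is used only through $N_k/n\to\alpha_k^*$ and $N_k\ge n\rho_n/2$ for large $n$. Labels drawn independently from $\alpha^*$ have these properties almost surely, which accounts for the qualifier "almost surely" in Ref. [4].

### 4.1 Asymptotic consistency in estimating the model parameters

A *block* is a set of node pairs of the form

$$
B(U,V)=\big\{\{i,j\}:i\in U,\ j\in V,\ i\ne j\big\},\qquad U,V\subseteq[n].
$$

The standardized weights $\xi_{ij}=(a_{ij}-\mu^*_{g_i^*g_j^*})/\sigma^*_{g_i^*g_j^*}$ are independent standard normal variables. Put $M=1024n$.

**Lemma 1.** There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-4e^{-n/2}$ on which every block $B$ satisfies

$$
\max\Big\{\Big|\sum_B\xi_{ij}\Big|,\ \Big|\sum_B(\xi_{ij}^2-1)\Big|\Big\}\le4\sqrt{n\max(|B|,M)}.
$$

This event involves no fitted parameter, and the rest of the consistency proof is deterministic.

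**Lemma 2.** Suppose that $\mathcal E$ occurs and that all pairs in a block $B$ have the same true parameter $\theta^*$. For every $\theta=(\mu,\sigma^2)$ with $\sigma^2\ge T_n^{-1}$,

$$
\sum_B\log\frac{f_{\theta^*}(a_{ij})}{f_\theta(a_{ij})}\ \ge\ \frac{|B|}2\,D(\theta^*,\theta)\,\mathbf 1\{|B|\ge M\}-M\log(eT_n).
$$

Thus overfitting gains little on any block, while a poor fit on a large block is costly.

Large blocks are supplied by the pigeonhole principle. For a labeling $g$, let $\pi_g(k)$ be a most frequent value of $g$ in true community $k$, and put

$$
S_k=\{i:g_i^*=k,\ g_i=\pi_g(k)\},\qquad s=\frac{n\rho_n}{2K}.
$$

The map $\pi_g$ need not be a permutation. For all large $n$, uniformly in $g$, $k$ and $l$,

$$
|S_k|\ge N_k/K\ge s,\qquad |B(S_k,S_l)|\ge\frac{s(s-1)}2\ge\frac{s^2}4\ge M. \tag{5}
$$

From now on, $n$ is large enough for (5) to hold.

**Proposition 1.** On $\mathcal E$, for every $g$ and every $\Delta$ in the parameter space,

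$$
\ell(g^*,\Delta^*)-\ell(g,\Delta)\ \ge\ \frac{s^2}{16}\sum_{k,l}D\big(\Delta^*_{kl},\Delta_{\pi_g(k)\pi_g(l)}\big)-K^4M\log(eT_n).
$$

To state the main theorem, define the row separation and the error level by

$$
\delta=\min_{k\ne k'}\max_l h^2(\Delta^*_{kl},\Delta^*_{k'l}),\qquad
\varepsilon_n=\frac{2^{17}K^6\log(eT_n/\rho_n)}{n\rho_n^2}.
$$

Assumption 2 gives $\delta>0$, and (4) gives $\varepsilon_n=O\big((\log n)^{1+\gamma/2}/n\big)$.

**Theorem 1.** Let $F$ be either criterion of Section 3. Let $\hat\Theta=(\hat\alpha,\hat\Delta)$ be a maximizer of $F$, or any member of the parameter space with $F(\hat\Theta)\ge F(\Theta^*)-n$. For fixed $\Delta^*$ and all large $n$,

$$
\mathbb P\big(d(\hat\Delta,\Delta^*)>\varepsilon_n\big)\le4e^{-n/2}. \tag{6}
$$

The same bound holds when $\Delta^*$ depends on $n$, provided that $\delta>2\varepsilon_n$.

Since $\varepsilon_n\to0$, this contains Theorems 1 and 2 of Ref. [4].

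One may also wish to let the true variances grow as fast as $T_n$. The next lemma is needed only for such varying parameters and in Section 4.2.

**Lemma 3.** If $\theta=(\mu,\sigma^2)$ and $\theta'=(\mu',\sigma'^2)$ satisfy $T_n^{-1}\le\sigma'^2\le\sigma^2\le T_n$, then

$$
h^2(\theta,\theta')\ge\frac1{32}\min\Big\{1,\ \max\big(D(\theta,\theta'),\ T_n^{-2}|\theta-\theta'|_2^2\big)\Big\}.
$$

Suppose that $\Delta^*$ varies with $n$ while the sums in Assumption 2 stay bounded away from zero. Lemma 3 gives $\delta\ge cT_n^{-2}$ for a constant $c>0$, and (4) gives $T_n^2\varepsilon_n\to0$. Hence (6) holds over the whole range of variances allowed in Ref. [4]. Example 1 shows that some separation is necessary when $\Delta^*$ varies.

### 4.2 Asymptotic consistency in estimating community structure

Here $\Delta^*$ may depend on $n$, and we add the remaining hypothesis of Ref. [4].

**Assumption 3.** $D(\Delta^*_{kl},\Delta^*_{k'l'})\ge\rho_n$ whenever $\Delta^*_{kl}\ne\Delta^*_{k'l'}$.

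Applying Lemma 3 with the larger variance first, we obtain

$$
h^2(\theta,\theta')\ge\rho_n/32\quad\text{for any two distinct entries }\theta,\theta'\text{ of }\Delta^*. \tag{7}
$$

In particular, $\delta>2\varepsilon_n$ for large $n$, so Theorem 1 applies in this setting too.

Let $H$ be the group of permutations $\pi$ with $\Delta^*_{\pi(k)\pi(l)}=\Delta^*_{kl}$ for all $k,l$. Let $G$ be the subgroup that also preserves $\alpha^*$. Write $\pi g^*=(\pi(g_i^*))_i$ and $Gg^*=\{\pi g^*:\pi\in G\}$, and define $Hg^*$ likewise. Let $W(g)$ count the pairs $\{i,j\}$ with $\Delta^*_{g_ig_j}\ne\Delta^*_{g_i^*g_j^*}$.

**Lemma 4.** For every $g$ there is $\pi\in H$ such that $W(g)\ge rs^2/(4n)$, where $r=\#\{i:g_i\ne\pi(g_i^*)\}$.

Each wrong label therefore changes the distribution of many weights, which forces the posterior $Q=P_{\Theta^*}(\cdot\mid A)$ to concentrate.

**Proposition 2.** Under Assumption 3, $\mathbb E\,Q(Gg^*)\to1$.

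**Theorem 2.** Under Assumption 3, the following hold as $n\to\infty$.

(a) With probability tending to one, every maximizer of $Q$ belongs to $Gg^*$.

(b) If $\hat\beta$ maximizes $\mathcal L(\cdot,\Theta^*)$, then $\mathrm{KL}(R_{\hat\beta},Q)\le\log|G|+o_{\mathbb P}(1)$.

When $G$ is trivial, these are exactly the conclusions of Theorem 3 of Ref. [4]. That theorem is printed without reference to $G$, but Example 2 shows that it fails in this form whenever $G$ is nontrivial. The need to account for such symmetries is known [5, 9, 10].

## 5 Examples

These examples explain the two qualifications made above. They are not used in the proofs.

**Example 1.** Assumption 2 alone does not suffice for an arbitrarily varying $\Delta^*$. Take $K=3$, unit variances, $\mu^*_{kl}=x_k+x_l$, and $n$ divisible by 4. Assign consecutive nodes to the communities in each of two models:

- $x=(0,n^{-2},1)$, with community sizes $(n/4,n/4,n/2)$;
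- $x=(0,1-n^{-2},1)$, with community sizes $(n/2,n/4,n/4)$.

The two means of each $a_{ij}$ differ by at most $2n^{-2}$. The laws of $A$ thus have divergence at most $n^{-2}$, and their total variation distance tends to zero. Yet the diagonal means tend to $(0,0,2)$ and $(0,2,2)$, which are not permutations of each other. No estimator is consistent in $d$ for both models.

**Example 2.** Suppose that Assumption 3 holds and $G$ is nontrivial. This happens, for instance, with $K=2$, $\alpha^*=(1/2,1/2)$, unit variances, $\mu^*_{11}=\mu^*_{22}=1$ and $\mu^*_{12}=0$. Since $Q$ is constant on $Gg^*$, the labeling $g^*$ is never its unique maximizer.

Now take two nodes $i,j$ in a community $k$ moved by $G$. By Proposition 2, the events $\{g_i=k\}$ and $\{g_j=k\}$ and their intersection all have $Q$-probability $p+o_{\mathbb P}(1)$. Here $p\in[1/K,1/2]$ is the proportion of $G$ that fixes $k$. Every $R_\beta$ makes the two events independent, and $p-p^2\ge1/(2K)$. Hence $R_\beta$ stays away from $Q$ in total variation, and by Pinsker's inequality $\mathrm{KL}(R_{\hat\beta},Q)$ does not tend to zero.

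## 6 Conclusions

Consistency in the Gaussian weighted stochastic block model follows from a bound on block sums, a one-sided likelihood inequality and the pigeonhole principle. The argument treats both estimators at once and needs no bound on the means. We do not claim that its rate is optimal. As in Ref. [4], the results do not address convergence of the variational EM iterations, and community recovery is stated at the true parameter.

## Appendix

The first four proofs make up the whole proof of the main theorem. Note that Assumption 1 forces $T_n\ge1$ and $\rho_n\le1$.

**Proof of Lemma 1.** Let $X$ be $\xi$ or $\xi^2-1$, where $\xi$ is standard normal. For $|t|\le1/4$ we have $\log\mathbb Ee^{tX}\le2t^2$, because the left side equals $t^2/2$ or $\sum_{j\ge2}(2t)^j/(2j)$, respectively.

Fix a block $B$, and put $\bar m=\max(|B|,M)$ and $t=\sqrt{n/\bar m}\le1/32$. For either sign, Markov's inequality gives

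$$
\mathbb P\Big(\pm\sum_BX_{ij}>4\sqrt{n\bar m}\Big)\le e^{2t^2|B|-4n}\le e^{-2n}.
$$

There are at most $4^n$ blocks, two signs and two choices of $X$. The total failure probability is at most $4\cdot4^ne^{-2n}\le4e^{-n/2}$. ∎

**Proof of Lemma 2.** Denote the sum by $L$, and put $m=|B|$, $D=D(\theta^*,\theta)$, $u=(\mu^*-\mu)/\sigma$ and $v=\sigma^*/\sigma\le T_n$. For $a=\mu^*+\sigma^*\xi$,

$$
\log\frac{f_{\theta^*}(a)}{f_\theta(a)}
=\frac{(u+v\xi)^2-\xi^2}2-\log v
=D+uv\,\xi+\frac{v^2-1}2(\xi^2-1), \tag{A1}
$$

where $2D=u^2+v^2-1-2\log v$.

If $m<M$, drop the square $(u+v\xi)^2$ from the middle expression. Lemma 1 gives $\sum_B\xi_{ij}^2\le M+128n\le2M$, so $L\ge-M-M\log T_n$.

If $m\ge M$, put $w=v-1$. Since $\log v\le w$, we have $u^2+w^2\le2D$, and therefore

$$
|uv|+\tfrac12|v^2-1|\le|u|+|w|+|uw|+\tfrac12w^2\le2\sqrt D+2D.
$$

Summing the last expression in (A1) and using Lemma 1,

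$$
L\ge mD-8\sqrt{nm}\,D-8\sqrt{nmD}\ge\tfrac12mD-64n.
$$

The second inequality uses $8\sqrt{nm}\le m/4$ and $8\sqrt{nmD}\le mD/4+64n$. Finally, $64n\le M\log(eT_n)$. ∎

**Proof of Proposition 1.** Group the nodes by the value of $(g_i^*,g_i)$, obtaining at most $K^2$ groups. The blocks $B(U,V)$, taken over unordered pairs of groups with $U=V$ allowed, partition the node pairs. There are at most $K^4$ of them, and the true and fitted parameters are constant on each.

Sum Lemma 2 over these blocks. The divergence terms are nonnegative, so we may keep only those of $B(S_k,S_l)$ with $k\le l$. By (5),

$$
\ell(g^*,\Delta^*)-\ell(g,\Delta)\ge\frac{s^2}8\sum_{k\le l}D\big(\Delta^*_{kl},\Delta_{\pi_g(k)\pi_g(l)}\big)-K^4M\log(eT_n).
$$

By symmetry, the sum over $k\le l$ is at least half the sum over all $k,l$. ∎

**Proof of Theorem 1.** For fixed $\Delta^*$ we have $\delta>2\varepsilon_n$ for large $n$, so assume this inequality and work on $\mathcal E$. Let $g$ maximize $\ell(\cdot,\hat\Delta)$, and put $\pi=\pi_g$. By (3),

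$$
\ell(g,\hat\Delta)\ge F(\hat\Theta)\ge F(\Theta^*)-n\ge\ell(g^*,\Delta^*)-n\log(e/\rho_n).
$$

Proposition 1 then gives

$$
\sum_{k,l}D\big(\Delta^*_{kl},\hat\Delta_{\pi(k)\pi(l)}\big)\le\frac{16}{s^2}\Big(K^4M\log(eT_n)+n\log(e/\rho_n)\Big)\le\varepsilon_n. \tag{A2}
$$

It remains to show that $\pi$ is a permutation. Suppose that $\pi(k)=\pi(k')$ with $k\ne k'$. For each $l$, both $\Delta^*_{kl}$ and $\Delta^*_{k'l}$ are compared in (A2) with the same entry $\theta=\hat\Delta_{\pi(k)\pi(l)}$. The triangle inequality for $h$ and (1) give

$$
h^2(\Delta^*_{kl},\Delta^*_{k'l})\le2D(\Delta^*_{kl},\theta)+2D(\Delta^*_{k'l},\theta)\le2\varepsilon_n.
$$

This contradicts $\delta>2\varepsilon_n$. Hence $\pi$ is a permutation, and (A2) gives $d(\hat\Delta,\Delta^*)\le\varepsilon_n$ on $\mathcal E$. ∎

**Proof of Lemma 3.** Put $u=(\mu-\mu')/\sigma'$, $v=\sigma/\sigma'$, $w=v-1\ge0$ and $x=u^2+2w^2$. A Gaussian integral and the bound $1+v^2\le3+x$ give

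$$
\int\sqrt{f_\theta f_{\theta'}}
=\Big(1-\frac{w^2}{1+v^2}\Big)^{1/2}\exp\Big(-\frac{u^2}{4(1+v^2)}\Big)
\le\exp\Big(-\frac{x}{4(3+x)}\Big)\le e^{-\min(x,1)/16}.
$$

Since $2(1-e^{-y})\ge y$ on $[0,1]$, Eq. (1) yields $h^2(\theta,\theta')\ge\min(x,1)/16$.

From $\log v\ge w-w^2/2$ we get $D(\theta,\theta')\le x/2$. Also,

$$
|\theta-\theta'|_2^2=\sigma'^2u^2+\sigma'^2(\sigma+\sigma')^2w^2\le T_nu^2+4T_n^2w^2\le2T_n^2x.
$$

The maximum in the statement is thus at most $2x$, and the claim follows. ∎

**Proof of Lemma 4.** Put $\pi=\pi_g$. If $\Delta^*_{\pi(k)\pi(l)}\ne\Delta^*_{kl}$ for some $k,l$, then every pair in $B(S_k,S_l)$ is counted by $W(g)$. So $W(g)\ge s^2/4$, and the claim holds with the identity permutation because $r\le n$.

Otherwise $\pi$ is injective, since $\pi(k)=\pi(k')$ makes rows $k$ and $k'$ of $\Delta^*$ equal. Thus $\pi\in H$. Let $i$ be one of the $r$ nodes with $g_i\ne\pi(g_i^*)$. Rows $g_i$ and $\pi(g_i^*)$ differ in some column, which we may write as $\pi(l)$. For every $j\in S_l$,

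$$
\Delta^*_{g_ig_j}=\Delta^*_{g_i\pi(l)}\ne\Delta^*_{\pi(g_i^*)\pi(l)}=\Delta^*_{g_i^*g_j^*}.
$$

None of these $r$ nodes lies in $\bigcup_lS_l$, so the resulting pairs are distinct. Hence $W(g)\ge rs\ge rs^2/(4n)$. ∎

**Proof of Proposition 2.** For $g\notin Hg^*$, take $\pi$ and $r\ge1$ from Lemma 4. We have $\ell(\pi g^*,\Delta^*)=\ell(g^*,\Delta^*)$ and $\alpha^*(g)/\alpha^*(\pi g^*)\le\rho_n^{-r}$. Since probabilities are at most one,

$$
Q(g)\le\Big(\frac{Q(g)}{Q(\pi g^*)}\Big)^{1/2}
\le\rho_n^{-r/2}\prod_{i<j}\Bigg(\frac{f_{\Delta^*_{g_ig_j}}(a_{ij})}{f_{\Delta^*_{g_i^*g_j^*}}(a_{ij})}\Bigg)^{1/2}.
$$

The factors are independent. By (1) and (7), $W(g)$ of them have expectation at most $e^{-\rho_n/64}$, and the others equal one. For given $\pi$ and $r$ there are at most $(nK)^r$ labelings. Lemma 4 therefore gives

$$
\mathbb E\sum_{g\notin Hg^*}Q(g)\le K!\sum_{r\ge1}q_n^r,\qquad
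q_n=nK\rho_n^{-1/2}\exp\Big(-\frac{n\rho_n^3}{1024K^2}\Big).
$$

The right side tends to zero because $q_n\to0$.

It remains to consider $\pi\in H\setminus G$. For such $\pi$,

$$
Q(\pi g^*)\le\frac{Q(\pi g^*)}{Q(g^*)}=\exp\Big(-n\sum_k\frac{N_k}n\log\frac{\alpha_k^*}{\alpha^*_{\pi(k)}}\Big).
$$

The sum converges to the divergence between the distinct probability vectors $(\alpha_k^*)_k$ and $(\alpha^*_{\pi(k)})_k$, which is positive. There are at most $K!$ such permutations, so their total posterior mass tends to zero. ∎

**Proof of Theorem 2.** The set $Gg^*$ has $|G|\le K!$ elements, and $Q$ is constant on it. By Proposition 2, $|G|\,Q(g^*)\to1$ in probability, while the total mass outside $Gg^*$ tends to zero. This proves (a).

By (2), $\hat\beta$ minimizes $\mathrm{KL}(R_\beta,Q)$. Comparing it with the point mass on $g^*$ gives

$$
\mathrm{KL}(R_{\hat\beta},Q)\le-\log Q(g^*)=\log|G|+o_{\mathbb P}(1),
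$$

which proves (b). ∎
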